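# How Many Probes Capture the Value of Information? Sharp Growth Rates for Acyclic Routing and Knapsack Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear combinatorial problems in which independent disruptions, each of probability at most $p$, raise the cost coefficients, and a planner probes a set of coefficients before choosing a solution. We ask how many probes are needed, in the worst case, to capture a fixed fraction of the value of full information when every solution has at most $k$ components. For each fixed $p$, we determine the exponential growth rate of this budget. For shortest path problems on acyclic networks, the budget is $(1-p)^{-k}e^{o(k)}$. The rate is strictly larger for knapsack problems with arbitrary nominal and disrupted profits, which are as demanding as arbitrary feasible sets. When $p=1/2$, the two budgets are $2^{k+o(k)}$ and $5^{k+o(k)}$. The routing bound rests on a sparsification theorem: an acyclic network whose source–sink paths have at most $k$ arcs contains a subnetwork with $(1-p)^{-k}e^{o(k)}$ arcs that preserves, for all deadlines at once and within any fixed relative error, the probability of arriving on time.

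**Keywords:** optimization under uncertainty • value of information • probing • network reliability

## 1. Introduction

We study the budget required in the probing model of Lozano and Borrero (2024). The underlying problem is

$$\min\Big\{\sum_{i\in x}c_i : x\in\mathcal X\Big\},$$

where $\mathcal X$ is a nonempty family of subsets of $\mathcal N=\{1,\dots,N\}$. A disruption of component $i$ raises its cost from $c_i$ to $c_i'>c_i$. Before choosing $x$, the planner may *probe* $B$ components and learn which of them are disrupted.

In the experiments of Lozano and Borrero, routing problems reach the performance of full information with a smaller share of probed components than knapsack problems do. The authors suggest that network structure is the reason. They also find their theoretical bounds loose, and propose exploiting the constraints that limit a solution. These observations lead to our question. *If every solution has at most $k$ components, how many probes guarantee a fixed fraction of the value of full information, and does routing need fewer than knapsack?*

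### 1.1. Problem Statement

Fix $p\in(0,1)$ and let $q=1-p$. The disruption indicators $J_i$ are independent, with $\mathbb P[J_i=1]=p_i\le p$. The *actual cost* of $x$ is

$$C(J,x)=\sum_{i\in x}\big[c_i+(c_i'-c_i)J_i\big].$$

The planner selects a set $P\subseteq\mathcal N$ and then observes $J_i$ for all $i\in P$. The planner chooses a solution minimizing the *estimated cost* $\hat C(P,J,x)$, in which $J_i$ is replaced by $p_i$ for each $i\notin P$.

As an illustration, suppose that a safe direct arc competes with many disjoint paths of $k$ arcs, each free when intact and very expensive otherwise. Such a path is worth taking only if all its arcs are probed and found intact, which has probability $q^k$. The planner must therefore probe about $q^{-k}$ paths. The issue is whether overlapping alternatives can force a much larger budget.

### 1.2. Mathematical Formulation

The estimated cost is the conditional expectation of the actual cost. Hence, if ties are broken using only the probed information, the optimal expected cost with budget $B$ is

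$$\Gamma_B=\min_{|P|\le B}\gamma(P),\qquad \gamma(P)=\mathbb E\Big[\min_{x\in\mathcal X}\hat C(P,J,x)\Big].$$

In particular, $\Gamma_0=\min_x\mathbb E\,C(J,x)$ and $\Gamma_N=\mathbb E\min_xC(J,x)$. Fully probed solutions are estimated correctly, so

$$\gamma(P)\le \mathbb E\min\{C(J,x):x\in\mathcal X,\ x\subseteq P\}.\tag{1}$$

Lozano and Borrero break ties in favor of the actual cost. With $\Gamma_0$ given as above (their Equation (12)), this can only lower $\Gamma_B$, so our upper bounds carry over. Our lower bounds hold for every tie-breaking rule.

For $k\ge2$ and $\varepsilon\in(0,1)$, we seek the smallest $B$ such that

$$\Gamma_B-\Gamma_N\le\varepsilon\,(\Gamma_0-\Gamma_N)\tag{2}$$

for all instances of a given class in which every $x\in\mathcal X$ has $|x|\le k$. The number of components and the costs, of either sign, are unrestricted. We denote this budget by:

- $B_{\rm dag}(k,\varepsilon)$ when $\mathcal X$ is the set of $s$–$t$ paths of a directed acyclic network;
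- $B_{\rm knap}(k,\varepsilon)$ when $\mathcal X$ is defined by one knapsack constraint;
- $B_{\rm all}(k,\varepsilon)$ when $\mathcal X$ is arbitrary.

Throughout, constants in asymptotic notation depend only on $p$, and

$$\lambda=\ln(2k/\varepsilon),\qquad \beta=q^{-1}p^{-p/q}.$$

### 1.3. Statement of Contribution

Our contributions are the following.

1. We show that an acyclic network with paths of at most $k$ arcs has a subnetwork of $q^{-k}\exp(O((k\lambda)^{3/4}+\lambda^3))$ arcs that preserves the distribution function of the shortest path length within a factor $1-\varepsilon$ (Theorem 1). This is the main technical result.
2. We deduce that $B_{\rm dag}(k,\varepsilon)=q^{-k}e^{o(k)}$ for fixed $\varepsilon$ (Theorem 2). Thus, no acyclic network is exponentially more demanding than the disjoint paths of Section 1.1.
3. We show that $B_{\rm knap}(k,\varepsilon)$ and $B_{\rm all}(k,\varepsilon)$ both equal $(1+\beta)^ke^{o(k)}$ for fixed $\varepsilon$ (Theorems 3 and 4). At any smaller exponential rate, there are knapsack instances on which probing captures a vanishing fraction of the value of information.

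Because $\beta>1/q$, routing on acyclic networks needs exponentially fewer probes in the worst case. Our upper bounds are existence results; we do not give efficient algorithms for finding the probing sets.

## 2. Literature Review

Our work is connected to stochastic probing, to the compression of Boolean formulas, and to percolation.

Research on probing mostly takes the budget as given and approximates the best policy (Goel et al. 2010, Guha and Munagala 2012, Gupta et al. 2016). Bennouna et al. (2026) study which costs must be observed to determine an optimal decision exactly. Sparse sets of elements that survive random failures are known for spanning trees (Goemans and Vondrák 2006) and for packing problems such as matroids and matchings (Dughmi et al. 2022). Vondrák (2007) constructs subgraphs that approximate all distances after random failures, with a size that grows with the number of vertices. Our bounds are independent of the size of the network, and our error is relative to $\Gamma_0-\Gamma_N$, which can be far smaller than the optimal cost.

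The closest earlier result is due to Lovett et al. (2020), who resolve a conjecture of Gopalan et al. (2013). They show that, under the uniform distribution, a decision list of width $k$ is $\varepsilon$-approximated by $(2+k^{-1}\log(1/\varepsilon))^{O(k)}$ of its rules. Listing all pairs of a solution and a disruption pattern on it, in order of cost, gives such a decision list. For $p_i=1/2$ and fixed $\varepsilon$, their theorem then yields a budget of $2^{O(k)}$. This is the best previous bound that we know. It does not identify the base of the exponential or distinguish networks from other feasible sets. Section 4.2 borrows their idea of keeping the rules that are used most often.

Section 3 adapts the method of Lyons (1990) for percolation on trees, in which one finds either a small cut or a flow with a good second moment. A similar alternative between spread families and small cores is used by Alweiss et al. (2021). Two additional ingredients are needed here. We must bound how often a route can meet an expensive cut, and we must combine arguments made from the two ends of the network.

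## 3. Sparsification of Acyclic Networks

In this section, arc costs are independent and take finitely many real values. Each arc $e$ takes its smallest value $c_e$ with probability at least $q$. We write $d(u,v)$ for the random distance from $u$ to $v$, which is $+\infty$ if there is no path.

We first pack paths at a single vertex (Section 3.1) and use the packings to select a small set of destinations (Section 3.2). We then show that every large network has a nearly useless arc (Section 3.3).

### 3.1. Greedy Path Packing

A *layered network of depth $n$* has vertex levels $0,\dots,n$, with a single source $s$ at level $0$. Every arc goes from some level $i$ to level $i+1$, and these arcs form *layer* $i$. The vertices at level $n$ are *targets*, and target $u$ has a deadline $y_u\in\mathbb R\cup\{-\infty\}$. Let

$$R=\{u: d(s,u)\le y_u\},\qquad \rho=\mathbb P[R\ne\emptyset],\qquad r(v)=n-\operatorname{level}(v).$$

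Using extra randomness, we mark each arc *open* with probability exactly $q$, independently across arcs, in such a way that an open arc has cost $c_e$. A path is open if all its arcs are open.

Fix $\delta\in(0,1]$ and set $g=e^\delta/q$. Algorithm 1 builds a deterministic list of paths for each nontarget vertex $v$.

**Algorithm 1** (Greedy Path Packing at $v$)

1. For each path $\pi$ from $v$ to a target $u$, let $\tau(\pi)=y_u-\sum_{e\in\pi}c_e$. Sort the paths by nonincreasing $\tau$.
2. Start with an empty list. Call a vertex $w\ne v$ *full* when it lies on $\lceil g^{r(w)}\rceil$ listed paths.
3. Scan the sorted paths, and append each one that has no full vertex.

We say that $\pi$ *fits* at $v$ if $d(s,v)\le\tau(\pi)$. An open path that fits ends in $R$. The listed paths that fit form an initial segment of the list, and we write their number as $\varphi(v)g^{r(v)}$. The random variable $\varphi(v)$ depends only on the layers before $v$.

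For $\phi\ge0$, let $\mathcal C(v,\phi)$ be the set of vertices that are full once the first $\lfloor\phi g^{r(v)}\rfloor$ paths are listed (all listed paths, if there are fewer). Lemma 1 shows that few fitting paths give a small cut, whereas many give a good chance of reaching a target.

**Lemma 1.** *Let $v$ be a nontarget vertex and $r=r(v)$.*

*(a) The set $\mathcal C(v,\phi)$ has at most $\phi g^j$ vertices $j$ levels after $v$. If $\varphi(v)\le\phi$, then every path that fits at $v$ meets $\mathcal C(v,\phi)$.*

*(b) Take the first $a\ge1$ listed paths and let $\phi=a/g^r$. Let $Z$ be the number of them that are open, divided by $aq^r$. Let $Z_\ell$ be its conditional expectation given the marks in the $\ell$ layers following $v$. Then $\mathbb EZ=1$ and*

$$\mathbb E(Z-Z_\ell)^2\le\frac{2e^{-\delta\ell}}{\delta\phi}\quad(\ell\ge0),\qquad \mathbb P[Z=0]\le\frac{2}{\delta\phi}\,\mathbb P[Z>0].\tag{3}$$

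**Proof.** (a) Each path has one vertex $j$ levels after $v$, and a full vertex at that level lies on at least $g^{r-j}$ of at most $\phi g^r$ paths. This gives the count. A fitting path that is listed fills its own target. A fitting path that is not listed meets a vertex filled by earlier listed paths, all of which fit.

(b) For two of the $a$ paths, let $I(\pi,\pi')$ be the number of common arcs, and let $I_\ell(\pi,\pi')$ count those in the first $\ell$ layers. Then

$$\mathbb E(Z-Z_\ell)^2=\mathbb EZ^2-\mathbb EZ_\ell^2=a^{-2}\sum_{\pi,\pi'}\big(q^{-I(\pi,\pi')}-q^{-I_\ell(\pi,\pi')}\big).$$

Suppose that the last common vertex of $\pi$ and $\pi'$ is $j$ levels after $v$. Then $I(\pi,\pi')\le j$, and the summand vanishes unless $j>\ell$. Given $\pi$ and $j\ge1$, there are at most $\lceil g^{r-j}\rceil\le2g^{r-j}$ choices of $\pi'$. The expression is therefore at most

$$\frac2a\sum_{j>\ell}g^{r-j}q^{-j}=\frac2\phi\sum_{j>\ell}e^{-\delta j}\le\frac{2e^{-\delta\ell}}{\delta\phi}.$$

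The case $\ell=0$ bounds $\operatorname{Var}Z$. The last inequality in (3) follows from $\mathbb P[Z>0]\ge1/(1+\operatorname{Var}Z)$. □

### 3.2. Selecting a Small Set of Targets

Our plan is to follow a successful route from cut to cut. A cut with $\phi\le\delta$ adds nothing to the growth rate. A larger cut is expensive, but it is needed only at a vertex that offers a real chance of success. Because many such chances rarely all fail, few expensive cuts suffice. Lemma 2 makes this precise.

**Lemma 2.** *Let $\eta\in(0,1/2]$ and $\Lambda=\ln(k/\eta)$. There is a number $K=K(k,\eta)$ with $\ln K=O((k\Lambda)^{3/4}+\Lambda^3)$ such that every layered network of depth $1\le n\le k$ has a set $U$ of targets satisfying*

$$|U|\le K\rho\,q^{-n},\qquad \mathbb P[R\ne\emptyset,\ R\cap U=\emptyset]\le\eta\rho.$$

**Proof.** Set

$$\delta=\min\{1,(\Lambda^3/k)^{1/4}\},\quad \Phi=\frac6{\eta\delta},\quad \nu=\Big\lceil\frac{12}{\delta^2}\ln\frac9{\eta\delta^2}\Big\rceil,\quad \ell=\Big\lceil\frac1\delta\ln\frac{72\nu}{\eta\delta^4}\Big\rceil,$$

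and let $K=4\Phi^2\delta^{-1}k\,(k\Phi/\delta)^{\nu\ell}e^{2\delta k}$. Because $\delta\ge k^{-1/4}$, we have $\nu=O(\Lambda/\delta^2)$ and $\ell=O(\Lambda/\delta)$. Hence $\ln K=O(\delta k+\Lambda^3/\delta^3)$, which is the stated order.

*Step 1: The source.* The number $\varphi(s)$ is deterministic. If it is zero, no path fits, so $\rho=0$ and we take $U=\emptyset$.

If $\varphi(s)>\Phi$, let $U$ be the targets of the first $\lfloor\Phi g^n\rfloor+1$ listed paths, all of which fit. By (3), $\mathbb P[R\cap U=\emptyset]\le\eta\rho/3$ and $\rho\ge1/2$. Thus $|U|\le4\Phi\rho g^n$, and we are done.

Otherwise, we apply (3) to all listed paths that fit at $s$. This gives $\rho\ge(1+2/(\delta\varphi(s)))^{-1}$, so

$$\varphi(s)\le\rho\,(\varphi(s)+2/\delta)\le2\Phi\rho.\tag{4}$$

*Step 2: Construction of $U$.* A *chain* starts at a vertex of $\mathcal C(s,\varphi(s))$. From a nontarget vertex $v$, it may take a *cheap step* to a vertex of $\mathcal C(v,\delta)$ or a *costly step* to a vertex of $\mathcal C(v,\Phi)$. It takes at most $\nu\ell$ costly steps. A vertex is *prepared* if some chain ends there.

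Let $U$ contain all prepared targets. For each prepared nontarget $v$, add the targets of the first $\lfloor\Phi g^{r(v)}\rfloor+1$ paths in its list (all of them, if there are fewer). The set $U$ is deterministic.

To bound its size, give vertex $v$ the weight $(ge^\delta)^{r(v)}$. By Lemma 1(a), the total weight of $\mathcal C(v,\phi)$ is at most the weight of $v$ times $\phi\sum_{j\ge1}e^{-\delta j}\le\phi/\delta$. A cheap step therefore multiplies total weight by at most $1$, and a costly step by at most $\Phi/\delta$.

There are at most $k^{\nu\ell+1}$ admissible sequences of step types. Each prepared vertex contributes to $U$ at most $2\Phi$ times its weight. Using (4), we obtain

$$|U|\le2\Phi\,k^{\nu\ell+1}\,\frac{\varphi(s)}\delta\Big(\frac\Phi\delta\Big)^{\nu\ell}(ge^\delta)^n\le K\rho\,q^{-n}.$$

*Step 3: What failure implies.* Call a prepared nontarget $v$ *rich* if $\varphi(v)>\delta$, and *very rich* if $\varphi(v)>\Phi$. Suppose that $R\ne\emptyset$ and $R\cap U=\emptyset$. We claim that

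- (i) some vertex is very rich, or
- (ii) at least $\nu\ell$ levels contain a rich vertex.

Take a shortest path from $s$ to some $u\in R$. Each of its suffixes fits at its own first vertex. By Lemma 1(a), the path meets $\mathcal C(s,\varphi(s))$, and we start a chain there.

If (i) fails, the same lemma lets us continue the chain along the path. We take a cheap step when the current vertex is not rich and a costly step when it is. The chain cannot reach $u$, because $u\notin U$. It must therefore use all $\nu\ell$ costly steps, which proves (ii).

*Step 4: Trials.* The *trial* at a rich vertex $v$ consists of those paths among the first $\lfloor\Phi g^{r(v)}\rfloor+1$ in its list that fit. It is determined by the layers before $v$. Conditional on those layers, Lemma 1(b) applies with $\phi>\delta$, and with $\phi>\Phi$ if $v$ is very rich. If $Z>0$ in a trial, then $R\cap U\ne\emptyset$.

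We expose costs and marks layer by layer, choosing among vertices of the same level in a fixed order. Applying (3) at the first very rich vertex gives

$$\mathbb P[\text{(i) holds},\ R\cap U=\emptyset]\le\frac{2}{\delta\Phi}\,\rho=\frac{\eta\rho}3.\tag{5}$$

Let $\mathcal E$ be the event that some vertex is rich. The trial at the first rich vertex has $Z>0$ with conditional probability at least $(1+2/\delta^2)^{-1}\ge\delta^2/3$. Hence $\mathbb P[\mathcal E]\le3\rho/\delta^2$.

Now start a trial at each level that contains a rich vertex, unless a trial was started at one of the preceding $\ell-1$ levels. Under (ii), at least $\nu$ trials start. Call a trial *promising* if $Z_\ell\ge1/2$. Whether a trial is promising is known by the time the next one starts.

By (3) and the Paley–Zygmund inequality, a trial is promising with conditional probability at least

$$\frac1{4\,\mathbb EZ_\ell^2}\ge\frac1{4(1+2/\delta^2)}\ge\frac{\delta^2}{12}.$$

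By (3) and Markov's inequality, it is promising and has $Z=0$ with conditional probability at most $8e^{-\delta\ell}/\delta^2$.

If (ii) holds and $R\cap U=\emptyset$, then either none of the first $\nu$ trials is promising, or one of them is promising and has $Z=0$. Therefore

$$\mathbb P[\text{(ii) holds},\ R\cap U=\emptyset]\le\frac{3\rho}{\delta^2}\Big(e^{-\nu\delta^2/12}+\frac{8\nu e^{-\delta\ell}}{\delta^2}\Big)\le\frac{2\eta\rho}3.\tag{6}$$

Adding (5) and (6) completes the proof. □

### 3.3. Deleting Arcs

For a network $H$ and a fixed deadline $y$, write $\rho(H)=\mathbb P[d_H(s,t)\le y]$. Lemma 3 applies Lemma 2 from both ends of the network. Each end proposes a short list of arcs, and the two lists are independent.

**Lemma 3.** *Let $H$ be layered with depth $k$ and sink $t$ at level $k$, and let $\eta$ and $K$ be as in Lemma 2. Every layer with $m\ge1$ arcs contains an arc $e$ such that*

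$$\rho(H)-\rho(H-e)\le\rho(H)\Big(\frac{4\eta}m+\frac{4K^2q^{-k-1}}{m^2}\Big).$$

**Proof.** Consider layer $i$ and write $\rho=\rho(H)$. Let $R$ be the set of arcs of this layer that lie on an $s$–$t$ path of cost at most $y$. Then $\rho=\mathbb P[R\ne\emptyset]$ and $\rho-\rho(H-e)=\mathbb P[R=\{e\}]$.

First condition on the costs in the layers after $i$. Redirect each arc $e$ of layer $i$ to its own target, with deadline $y-d(\operatorname{head}e,t)$. This gives a network of depth $i+1$ in which the targets reached on time correspond to $R$. Lemma 2 provides a set $U$ of arcs that depends only on the layers after $i$.

Next condition on layers $0,\dots,i$. Reverse the later layers and take $t$ as the source. For each $e$ in layer $i$, add an arc of cost zero from $\operatorname{head}e$ to a new target, whose deadline is $y$ minus $d(s,\operatorname{tail}e)$ minus the realized cost of $e$. The depth is $k-i$, and the targets reached on time again correspond to $R$. Lemma 2 provides a set $U'$ that depends only on layers $0,\dots,i$.

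The sets $U$ and $U'$ are independent. Define

$$a_e=\sqrt{\mathbb P[e\in U]\,\mathbb P[e\in U']},\qquad b_e=\mathbb P[R=\{e\},\ e\notin U\cap U'].$$

Then $\mathbb P[R=\{e\}]\le a_e^2+b_e$. Averaging the conclusions of Lemma 2 and using the Cauchy–Schwarz inequality,

$$\sum_eb_e\le2\eta\rho,\qquad \sum_ea_e\le\sqrt{\mathbb E|U|\;\mathbb E|U'|}\le K\rho\,q^{-(k+1)/2}.$$

In each sum, fewer than $m/2$ terms exceed twice the average. Some arc therefore has both $b_e\le4\eta\rho/m$ and $a_e\le2K\rho q^{-(k+1)/2}/m$. The result follows because $\rho^2\le\rho$. □

Theorem 1 is obtained by applying Lemma 3 to a subnetwork that balances size against reliability.

**Theorem 1.** *Let $G$ be an acyclic network in which every $s$–$t$ path has at most $k$ arcs. Suppose that the arc costs are independent, finitely valued, and each equal to their smallest value with probability at least $q$. Then $G$ has a subnetwork $H$ with at most*

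$$q^{-k}\exp\big(O((k\lambda)^{3/4}+\lambda^3)\big)\tag{7}$$

*arcs such that $\mathbb P[d_H(s,t)\le y]\ge(1-\varepsilon)\,\mathbb P[d_G(s,t)\le y]$ for every real $y$.*

**Proof.** We may assume that every vertex lies on an $s$–$t$ path. Put $t$ at level $k$, and put each other vertex $v$ at the level given by the largest number of arcs on an $s$–$v$ path. Subdivide each arc that skips levels, keeping its cost on the first piece and giving cost zero to the others. A layer contains at most one piece of each original arc, and deleting a piece has the same effect as deleting the arc. Below, $|H|$ counts original arcs.

*One deadline.* Fix $y$ with $\rho(G)>0$. Among the subnetworks with $\rho(H)>0$, choose $H$ to maximize

$$\ln\rho(H)+\frac{\varepsilon}{\ln(|H|+2)}.$$

Comparison with $G$ gives $\rho(H)\ge e^{-\varepsilon}\rho(G)\ge(1-\varepsilon)\rho(G)$.

Let $M=|H|\ge1$. By the mean value theorem,

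$$\frac1{\ln(M+1)}-\frac1{\ln(M+2)}\ge\frac1{3M\ln^2(M+2)}.$$

Set $\eta=\varepsilon/(48k\ln^2(M+2))$. Maximality of $H$, together with $1-e^{-u}\ge u/2$ for $u\in[0,1]$, shows that every $e\in H$ satisfies

$$1-\frac{\rho(H-e)}{\rho(H)}\ge\frac{\varepsilon}{6M\ln^2(M+2)}=\frac{8\eta k}M.$$

Some layer has at least $M/k$ pieces. By Lemma 3, it contains one for which the left side is at most $4\eta k/M+4k^2K^2q^{-k-1}/M^2$. Consequently, $M\le kK^2q^{-k-1}/\eta$, and so

$$\ln M\le k\ln(1/q)+O\big((k\Lambda)^{3/4}+\Lambda^3\big),\qquad \Lambda=O(\lambda+\ln\ln(M+2)).\tag{8}$$

Because $(k\Lambda)^{3/4}\le k+\Lambda^3$, we have $\ln M=O(k+\lambda^3+(\ln\ln(M+2))^3)$. This forces $\ln M=O(k+\lambda^3)$ and hence $\Lambda=O(\lambda)$. Substituting in (8) bounds $M$ by (7).

*All deadlines.* Let $F(y)=\mathbb P[d_G(s,t)\le y]$. If $F(y)>0$, then some path meets the deadline at its smallest costs, so $F(y)\ge q^k$.

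For each integer $j\ge0$ with $q^k(1+\varepsilon)^j\le1$, let $y_j$ be the smallest deadline with $F(y_j)\ge q^k(1+\varepsilon)^j$. Let $H$ be the union of the $O(k/\varepsilon)$ subnetworks constructed for these deadlines. Whenever $F(y)>0$, some $y_j\le y$ has $F(y_j)\ge F(y)/(1+\varepsilon)$. Thus

$$\mathbb P[d_H(s,t)\le y]\ge(1-\varepsilon)F(y_j)\ge(1-2\varepsilon)F(y).$$

Replacing $\varepsilon$ by $\varepsilon/2$ gives the result. □

**Remark 1.** Give cost $0$ to working arcs and cost $1$ to failed arcs, and take $y=0$. Theorem 1 then says that $q^{-k}e^{o(k)}$ arcs preserve the $s$–$t$ reliability of such a network within any fixed relative error.

## 4. Bounds on the Probing Budget

We now return to the probing problem. Throughout this section, $x^0$ is a solution of least expected cost, so

$$\Gamma_0-\Gamma_N=\mathbb E\big[C(J,x^0)-\min_xC(J,x)\big].$$

### 4.1. Shortest Path Problems

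Theorem 2 follows by sparsifying the detours around $x^0$.

**Theorem 2.** *For all $k\ge2$ and $\varepsilon\in(0,1)$,*

$$\tfrac12(1-\varepsilon)\,k\,q^{-k}\le B_{\rm dag}(k,\varepsilon)\le q^{-k}\exp\big(O((k\lambda)^{3/4}+\lambda^3)\big).$$

**Proof.** *Upper bound.* There are at most $k^2$ pairs of vertices $a,b$ with $a$ before $b$ on $x^0$. For each pair, consider the network formed by the $a$–$b$ paths that use no arc of $x^0$. These paths have at most $k$ arcs, because they extend to $s$–$t$ paths. Apply Theorem 1 to this network with accuracy $\varepsilon/k^2$. Let $P$ consist of $x^0$ and all the resulting subnetworks. Its size satisfies (7).

Let $D_{ab}$ and $D'_{ab}$ be the $a$–$b$ distances before and after sparsification. Let $L_{ab}$ be the actual cost of $x^0$ from $a$ to $b$, which is independent of both distances. Define

$$\Delta_{ab}=(L_{ab}-D_{ab})^+,\qquad \Delta'_{ab}=(L_{ab}-D'_{ab})^+\le\Delta_{ab}.$$

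Then

$$\mathbb E\Delta'_{ab}=\int\mathbb P[D'_{ab}\le y]\,\mathbb P[L_{ab}>y]\,dy\ge(1-\varepsilon/k^2)\,\mathbb E\Delta_{ab}.$$

Moreover, $\mathbb E\Delta_{ab}\le\Gamma_0-\Gamma_N$, because a planner with full information can use this single detour.

In any scenario, a shortest path consists of arcs of $x^0$ and maximal runs of other arcs. By acyclicity, each run joins one of our pairs $a,b$, and no pair occurs twice. The run costs at least $L_{ab}-\Delta_{ab}$. We replace it by the segment of $x^0$ or by the best probed detour, whichever is cheaper, at cost $L_{ab}-\Delta'_{ab}$. The result is an $s$–$t$ path inside $P$. By (1),

$$\gamma(P)-\Gamma_N\le\sum_{a,b}\mathbb E[\Delta_{ab}-\Delta'_{ab}]\le\varepsilon(\Gamma_0-\Gamma_N).$$

*Lower bound.* Take a direct arc from $s$ to $t$ with $(c,c')=(1,2)$. Add $\lceil q^{-k}\rceil$ internally disjoint paths of $k$ arcs, each arc having $(c,c')=(0,3/p)$. Let all disruption probabilities equal $p$.

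A long path has estimated cost at least $3$ unless it is fully probed and undisrupted. Hence $\Gamma_0=1+p$ and $\Gamma_N\le(1+p)/e$. At most $B/k$ long paths can be fully probed, so $\Gamma_0-\Gamma_B\le(1+p)q^kB/k$. Inequality (2) therefore requires $B\ge(1-\varepsilon)(1-1/e)kq^{-k}$. □

### 4.2. Arbitrary Feasible Sets

An event is *disruption-monotone* if it remains true when more components are disrupted. For $\alpha\in(0,1)$, let $\mathbb P^\alpha$ be the law in which component $i$ is disrupted with probability $p_i^\alpha$. Every disruption-monotone event $\mathcal D$ satisfies

$$\mathbb P^\alpha[\mathcal D]\ge\mathbb P[\mathcal D]^\alpha.\tag{9}$$

This is classical (see Grimmett 1999, Theorem 2.38, for equal probabilities). It follows by induction on the number of components from

$$u^\alpha a^\alpha+(1-u^\alpha)b^\alpha\ge(ua+(1-u)b)^\alpha\qquad(a\ge b\ge0,\ 0\le u\le1).$$

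The latter holds because, by concavity, $t^\alpha$ increases at least as much on $[ub,ua]$ as on $[b,b+u(a-b)]$.

Theorem 3 uses (9) to show that rarely optimal solutions carry little value.

**Theorem 3.** *For all $k\ge2$ and $\varepsilon\in(0,1)$,*

$$B_{\rm all}(k,\varepsilon)\le(1+\beta)^k\exp\big(O(\sqrt{k\lambda}+\lambda)\big).$$

**Proof.** Let $\omega$ be the set of undisrupted components. Let $x^*(\omega)$ be the first optimal solution in a fixed order of $\mathcal X$, and let $z(\omega)$ be its cost. Call $T(\omega)=x^*(\omega)\cap\omega$ the *trace*.

If $T(\omega)\subseteq\omega'\subseteq\omega$, then passing to $\omega'$ leaves the cost of $x^*(\omega)$ unchanged and lowers no other cost. Thus

$$x^*(\omega')=x^*(\omega),\qquad T(\omega')=T(\omega),\qquad z(\omega')=z(\omega).\tag{10}$$

In particular, a trace $T$ determines the optimal solution $x^*(T)$ and its cost $z(T)$.

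For $\sigma\subseteq x^0$, let $\mathbb P_\sigma$ be the law obtained by fixing $\omega\cap x^0=\sigma$. Write

$$f_\sigma(T)=\mathbb P_\sigma[T(\omega)=T],\qquad F_\sigma(y)=\mathbb P_\sigma[z(\omega)\le y].$$

Set

$$1-\alpha=\min\{1/2,\sqrt{\lambda/k}\},\quad A=\frac{q^\alpha}{1-p^\alpha},\quad b=A^{1/(1-\alpha)},\quad \theta=\varepsilon^{1/(1-\alpha)}.$$

The function $(1-u)^\alpha/(1-u^\alpha)$ increases on $[0,1)$ from the value $1$. Also, a Taylor expansion of $\ln A$ at $\alpha=1$ gives $b=\beta e^{O(1-\alpha)}$.

By (10), under $\mathbb P_\sigma$ the event $T(\omega)=T$ is the intersection of $T\setminus x^0\subseteq\omega$ with a disruption-monotone event on the components outside $T\cup x^0$. Inequality (9) then gives

$$\mathbb P^\alpha_\sigma[T(\omega)=T]\ge f_\sigma(T)^\alpha A^{-|T\setminus x^0|}.$$

Raising the disruption probabilities makes low costs less likely. Summing over traces, we obtain

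$$\sum_{T:\,z(T)\le y}f_\sigma(T)^\alpha A^{-|T\setminus x^0|}\le F_\sigma(y).\tag{11}$$

Call a trace $T$, with $S=T\cap x^0$, *heavy* if

$$f_S(T)>\theta\,b^{-|T\setminus x^0|}F_S(z(T)),$$

and *light* otherwise. Let $P$ be the union of $x^0$ and the solutions $x^*(T)$ for all heavy $T$.

*Loss.* By (10), $f_\sigma(T)\le f_S(T)$ for every $\sigma$. A light trace therefore has $f_\sigma(T)\le\theta b^{-|T\setminus x^0|}$, and so $f_\sigma(T)\le\varepsilon f_\sigma(T)^\alpha A^{-|T\setminus x^0|}$. With (11), this yields

$$\mathbb P_\sigma[z(\omega)\le y,\ T(\omega)\text{ is light}]\le\varepsilon F_\sigma(y).$$

Under $\mathbb P_\sigma$, the cost $C(J,x^0)$ is a constant. Integrate over $y$ up to this constant and average over $\sigma$ to get

$$\mathbb E\big[(C(J,x^0)-z(\omega))\mathbf 1\{T(\omega)\text{ is light}\}\big]\le\varepsilon(\Gamma_0-\Gamma_N).$$

The planner can use $x^*(\omega)$ when the trace is heavy and $x^0$ otherwise. Thus (1) gives (2).

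*Size.* Fix $S\subseteq x^0$, and let $F_1<F_2<\cdots$ be the positive values of $F_S$. As in Theorem 1, $F_1\ge q^k$. Summing over traces with $f_S(T)>0$,

$$\sum_T\frac{f_S(T)}{F_S(z(T))}=1+\sum_{j\ge2}\frac{F_j-F_{j-1}}{F_j}\le1+k\ln(1/q).$$

A trace with $T\cap x^0=S$ has $|T\setminus x^0|\le k-|S|$. Hence $O(k\theta^{-1}b^{k-|S|})$ such traces are heavy. Because $\sum_{S\subseteq x^0}b^{k-|S|}\le(1+b)^k$, we get $|P|=O(k^2\theta^{-1}(1+b)^k)$. Our choice of $\alpha$ gives the stated bound. □

### 4.3. Knapsack Problems

Theorem 4 shows that the rate in Theorem 3 is attained with one knapsack constraint. In the construction, each alternative keeps part of $x^0$, replaces the rest, and has a private *key* item. The key must be probed before the alternative can be used, and it records both choices.

**Theorem 4.** *For every sufficiently large $k$, there is a knapsack instance with all $p_i=p$ and all feasible sets of size at most $k$ such that $\Gamma_0>\Gamma_N$ and, for every $B$,*

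$$\frac{\Gamma_0-\Gamma_B}{\Gamma_0-\Gamma_N}\le e^{-\Omega(k^{1/3})}+B\,(1+\beta)^{-k}e^{O(k^{2/3}\ln k)}.$$

**Proof.** We first give an explicit family of solutions and then encode it by a knapsack constraint. Let

$$h=k-1,\qquad j=\lfloor h/(1+\beta)\rfloor,\qquad r=h-j,\qquad n=\lceil r/q\rceil.$$

Take disjoint sets $Y$ and $W$ with $h$ and $n$ items. An *alternative* is a set $Z=S\cup Q$ with $S\subseteq Y$, $|S|=j$, $Q\subseteq W$, and $|Q|=r$. The solutions are $x^0=Y\cup\{\kappa_Y\}$ and $x_Z=Z\cup\{\kappa_Z\}$, where the keys $\kappa$ are distinct new items. The costs are as follows.

| Item | $c$ | $c'$ |
|---|---|---|
| in $Y$ | $0$ | $1$ |
| in $W$ | $0$ | $1/p$ |
| $\kappa_Y$ | $0$ | $1/4$ |
| $\kappa_Z$ | $r-1/2$ | $r-1/2+1/p$ |

Say that $Z$ *wins* if all $r$ items of $Y\setminus S$ are disrupted and no item of $Q\cup\{\kappa_Z\}$ is disrupted. The saving $C(J,x^0)-C(J,x_Z)$ lies in $[1/2,3/4]$ if $Z$ wins and is negative otherwise.

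If $\kappa_Z$ is not probed, the estimated saving is at most $-1/4$, whatever else is observed. Therefore $x^0$ is optimal without probing. Moreover, the expected saving from any probing set is at most the probability that an alternative with a probed key wins.

Let $N_Y$ and $N_W$ count the undisrupted items in $Y$ and $W$. Put $a_Y=\mathbb P[N_Y=j]$ and $a_W=\mathbb P[N_W=r]$. When $N_Y=j$ and $N_W=r$, the undisrupted items form an alternative, which wins if its key is undisrupted. Hence

$$\Gamma_0-\Gamma_N\ge\tfrac q2\,a_Ya_W.\tag{12}$$

Because $r\le nq<r+1$, we have $a_W=\Theta(k^{-1/2})$. The number of alternatives is

$$M=\binom hj\binom nr=\binom hj\frac{a_W}{q^rp^{n-r}}=\Theta(k^{-1/2})\binom hj\beta^{h-j}=\Theta\big((1+\beta)^k/k\big),$$

where the last step uses that $j$ is within $1$ of the mean of a binomial variable with parameters $h$ and $1/(1+\beta)$.

A win requires $N_Y\le j$. For $1\le i\le j$,

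$$\frac{\mathbb P[N_Y=i-1]}{\mathbb P[N_Y=i]}\le\frac{jp}{rq}\le\frac p{\beta q}\le p.$$

Let $\mu=\lceil k^{2/3}\rceil$. We split the scenarios with a win into three cases.

1. The event $N_Y\le j-\mu$ has probability at most $a_Yp^\mu/q$.
2. The event that $N_Y\le j$ and $N_W>r+\mu$ has probability at most $(a_Y/q)e^{-2(\mu-1)^2/n}$, by independence and Hoeffding's inequality.
3. In the remaining scenarios, a winning $Z$ differs from the set of undisrupted items of $Y\cup W$ in at most $2\mu$ items. The probability that this set is exactly $Z$ equals $a_Ya_W/M$, and each differing item changes the probability by a bounded factor. Thus each probed key contributes at most $a_Ya_We^{O(\mu\ln k)}/M$.

Adding these bounds and dividing by (12) gives the stated inequality.

It remains to encode the family. Number the items of $Y\cup W$ from $1$ to $m$, and define

$$u(Z)=\sum_{i\in Z}2^i,\qquad E=2^{m+3},\qquad D=(k+1)E.$$

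Give item $i$ weight $D+2^i$. Give each key $\kappa_Z$, including $\kappa_Y$, weight $D+E-u(Z)$. Set the capacity to $kD+E$.

Every feasible set has at most $k$ items, and a set of fewer than $k$ items weighs less than $kD$. Since $u(Y\cup W)<E/4$, a set of $k$ items that fills the capacity exactly contains exactly one key $\kappa_Z$. Its other items form a set $Z'$ with $u(Z')=u(Z)$, so $Z'=Z$. The sets that fill the capacity are therefore precisely our solutions.

Finally, subtract a sufficiently large common multiple of each item's weight from both of its costs. This shifts the costs of all our solutions equally. It makes every other feasible set strictly worse, in both estimated and actual cost. The differences $\Gamma_0-\Gamma_B$ are unchanged. □

Because $B_{\rm knap}\le B_{\rm all}$, Theorems 2–4 together answer our question.

**Corollary 1.** *For all fixed $p,\varepsilon\in(0,1)$,*

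$$\lim_{k\to\infty}B_{\rm dag}(k,\varepsilon)^{1/k}=\frac1q,\qquad \lim_{k\to\infty}B_{\rm knap}(k,\varepsilon)^{1/k}=\lim_{k\to\infty}B_{\rm all}(k,\varepsilon)^{1/k}=1+\frac1{q\,p^{p/q}}.$$

*For $p=1/2$, these limits are $2$ and $5$.*

**Remark 2.** The instances of Theorem 4 have exponentially many items. Their negative costs are profits, and a disruption reduces a profit without eliminating it. The theorem does not cover the special case, used in the experiments of Lozano and Borrero (2024), in which a failed project earns zero.

## 5. Conclusions

We determine the exponential growth rate of the worst-case probing budget needed to capture a fixed fraction of the value of full information. The rate is strictly smaller for acyclic routing than for knapsack problems with general profits. This gives a worst-case counterpart to the empirical difference reported by Lozano and Borrero (2024).

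The proofs show where the difference comes from. A knapsack constraint can make the usefulness of one item depend on the exact set of items chosen with it. In a layered network, two paths that share many arcs must share a vertex far from their start, so heavy overlap produces a small cut.

Three questions remain for future research. Our routing bound uses acyclicity, and we do not know whether the rate $1/q$ holds for networks with directed cycles, such as grids with two-way arcs. The lower and upper bounds in Theorem 2 differ by a subexponential factor, which might be reducible to a polynomial one. Finally, it would be useful to construct the subnetwork of Theorem 1 in time polynomial in $N$ and $q^{-k}$.
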